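\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{Two player shortest path network interdiction on two-terminal series-parallel graphs: a faster algorithm and a matching reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the two player shortest path network interdiction problem on two-terminal series-parallel graphs with $n$ vertices, $m$ arcs, nonnegative integer lengths of at most $L$, nonnegative integer interdiction costs and budget $B$. Busam, Sch\"afer and Ruzika compute all non-dominated points in time $\Oh(m(BnL)^2\log(BnL))$. We reduce this to $\Ot(m+(BnL)^{3/2})$ with randomization, and to $\Ot(m+(BnL)^{3/2+\varepsilon})$ deterministically for every $\varepsilon>0$. We also prove that the best possible exponent in a bound of this form equals the exponent of bounded monotone $(\min,+)$-convolution. The reduction from convolution needs only unit costs, lengths in $\{0,1\}$ and constant budgets. For any fixed number $k$ of players, our method solves the problem on the same graphs in deterministic time $\Ot(m+B(nL)^k)$, while $\Omega(m^{k-1-\varepsilon})$ non-dominated points can occur with constant $B$ and $L$.
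\end{abstract}

\end{frontmatter}

\section{Introduction}

In shortest path network interdiction, an interdictor spends a limited budget on deleting arcs, so as to make the distance from a source to a sink as large as possible. In the two player version (2-SPNI), two travelers measure distance by different length functions. The interdictor then has two objectives, and the task is to find all non-dominated pairs of distances.

The problem with one traveler is $\mathcal{NP}$-hard, cf.\ \cite{ball1989}, and general solution methods are developed in \cite{israeli2002}. It is closely related to the length-bounded cut problem, cf.\ \cite{baier2010}, for which algorithms based on treewidth are given in \cite{kolman2017}. On two-terminal series-parallel graphs with $m$ edges, \cite{bazgan2019} find the fewest deletions that raise the distance to a target $\ell$ in time $\Oh(m\ell^2)$.

The problem (2-SPNI) is due to \cite{busam2020}. They show that it can have exponentially many non-dominated points, and they solve it on two-terminal series-parallel graphs in time $\Oh(mB^2n^2L^2\log(BnL))$. Here $n$ is the number of vertices, $B$ the budget and $L$ the largest arc length. We are not aware of a later improvement of this bound. Related dynamic programs are used for bicriterion maximum flow interdiction in \cite{schaefer2020} and for Pareto sets on tree decompositions in \cite{koenen2025}.

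A basic step in such programs is the Pareto sum, which is the set of non-dominated points of a Minkowski sum. For planar sets with bounded integer coordinates, \cite{gokaj2026} reduce it to bounded monotone $(\min,+)$-convolution. For sequences of length $N$ with entries in $\Oh(N)$, the first truly subquadratic algorithm for this convolution is given in \cite{chan2015}. The exponent $3/2$ is reached in \cite{chi2022}, and deterministically in \cite{jin2026}. Other ranges of entries are treated in \cite{bringmann2024}, and relations to other convolution problems in \cite{fischer2026}. However, faster Pareto sums alone do not give our bounds, because a bottom-up dynamic program may perform $\Theta(n)$ compositions that each involve distances of order $nL$.

\paragraph{Our contribution}
We solve (2-SPNI) on two-terminal series-parallel graphs in randomized time
\[
\Ot\bigl(m+(BnL)^{3/2}\bigr),
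\]
where $\Ot$ hides polylogarithmic factors, see Theorem~\ref{thm:main}. Compared with \cite{busam2020}, the factor $m$ becomes an additive term and the exponent drops from $2$ to $3/2$. An efficient strategy for every non-dominated point is found in the same time. The main step is an identity (Lemma~\ref{lem:split}) that lets us treat a long alternating sequence of series and parallel compositions by divide and conquer. As a result, the whole computation costs about as much as one series composition.

Conversely, we encode bounded monotone convolution in instances of nearly linear size with constant $B$ and $L$. Hence the best exponent of $BnL$ is exactly the exponent of that convolution problem (Corollary~\ref{cor:equiv}). This equivalence uses no hardness hypothesis. It does not determine the value of the exponent, nor the best dependence on $B$ or $L$ separately. On the same graphs, we also obtain deterministic time $\Ot(m+B(nL)^k)$ for any fixed number $k$ of players, and randomized time $\Ot(m+nL\sqrt B)$ for one player.

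Section~\ref{sec:problem} contains the definitions and the results we cite. The reduction from convolution is given in Section~\ref{sec:complexity} and the algorithm in Section~\ref{sec:method}. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and problem formulation}\label{sec:problem}

Let $\N=\{0,1,2,\dots\}$ and fix the number $k\ge1$ of players. An instance $(G,l,c,B)$ of ($k$-SPNI) consists of a directed graph $G=(V,A)$ with source $s$ and sink $t$, lengths $l=(l^1,\dots,l^k)\colon A\to\N^k$, costs $c\colon A\to\N$ and an integer budget $B\ge1$. Parallel arcs are allowed. We put $n=|V|$, $m=|A|$ and $L=\max\{1,\max_{a,i}l^i(a)\}$.

A strategy is a set $\gamma\subseteq A$ of arcs to be deleted. It is feasible if $c(\gamma):=\sum_{a\in\gamma}c(a)\le B$, and $\Gamma$ is the set of feasible strategies. The $i$-th component of the vector $f_G(\gamma)$ is the distance from $s$ to $t$ in $(V,A\setminus\gamma)$ with respect to $l^i$. If $\gamma$ separates $s$ from $t$, all components are infinite and we write $f_G(\gamma)=\infty$.

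Inequalities and minima of vectors are meant componentwise. We write $\zero$, $\one$ and $e_i$ for the zero vector, the all-ones vector and the unit vectors, and $P+Q$ for the Minkowski sum. For a finite subset $Z$ of a partially ordered set, $\max Z$ is its set of maximal elements.

\begin{definition}
The set of non-dominated points is $Z_N=\max\{f_G(\gamma)\mid\gamma\in\Gamma\}$. A feasible strategy $\gamma$ is efficient if $f_G(\gamma)\in Z_N$.
\end{definition}

\begin{definition}
The two-terminal series-parallel graphs form the smallest class that contains the single arc from source to sink and is closed under two operations on disjoint graphs $H_1,H_2$. The series composition identifies the sink of $H_1$ with the source of $H_2$ and keeps the other two terminals. The parallel composition identifies the two sources and identifies the two sinks.
\end{definition}

A \emph{bundle} is a maximal set of parallel arcs. Replacing each bundle of a two-terminal series-parallel graph by one arc gives a simple graph of the same class, which has at most $2n-3$ arcs. A binary decomposition tree recording its compositions can be found in linear time, cf.\ \cite{valdes1982}. We denote this tree by $T_G$ and identify its vertices with the corresponding subgraphs of $G$. Thus the leaves of $T_G$ are the bundles.

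We use the word RAM model, and $\Ot$ hides factors polylogarithmic in $mBL$ (or in the size of a convolution). In fixed dimension, the maximal elements of a list $Z$ of vectors can be found in time $\Ot(|Z|)$, cf.\ \cite{kung1975}. We call this \emph{filtering}.

\begin{definition}
A monotone convolution of size $(N,M)$ takes two nonincreasing sequences $\xi_0,\dots,\xi_N$ and $\eta_0,\dots,\eta_N$ with entries in $\{0,\dots,M\}$ and returns
\[
\zeta_q=\max\{\xi_i+\eta_j\mid i+j=q\}\qquad\text{for } q=0,\dots,2N.
\]
\end{definition}

Up to negating and shifting the entries, the case $M=\Oh(N)$ is bounded monotone $(\min,+)$-convolution.

\begin{theorem}[\citealp{chi2022}; \citealp{bringmann2024}, Theorem~7; \citealp{jin2026}]\label{thm:conv}
A monotone convolution of size $(N,M)$ with $M\ge1$ can be computed in time $\Ot(N\sqrt M)$ by a randomized algorithm that is correct with high probability. One of size $(N,N)$ can be computed deterministically in time $N^{3/2+o(1)}$.
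\end{theorem}

We repeat each randomized call $\Oh(\log(mBL))$ times and take the majority answer. Then all calls in our algorithm are correct with high probability. We also need the following reduction, cf.\ \citet[Theorem~3]{gokaj2026}, whose short proof we include.

\begin{lemma}\label{lem:pareto}
For $P,Q\subseteq\{0,\dots,N\}\times\{0,\dots,M\}$, the set $\max(P+Q)$ can be computed with one monotone convolution of size $(N,2M+1)$ and $\Ot(N+|P|+|Q|)$ further time.
\end{lemma}

\begin{proof}
Let $\xi_i$ be the largest value of $p^2+M+1$ over all $p=(p^1,p^2)\in P$ with $p^1\ge i$, and let $\xi_i=0$ if there is no such point. Define $\eta$ from $Q$ in the same way. We have $\xi_i+\eta_j\ge2M+2$ exactly if both terms are nonzero. Hence $\zeta_q\ge2M+2$ exactly if $P+Q$ has a point with first component at least $q$. In this case $\zeta_q-2M-2$ is the largest second component of such a point. Filtering the points $(q,\zeta_q-2M-2)$ with $\zeta_q\ge2M+2$ therefore gives $\max(P+Q)$.
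\end{proof}

\section{Complexity}\label{sec:complexity}

In this section, we show that a constant budget suffices to make the interdictor choose one point from each of several long lists. A \emph{walk} is a sequence of points in $\N^k$ in which consecutive points differ by at most one in every component. Writing down each point of a walk with $0/1$ lengths could take a quadratic number of arcs. We avoid this by storing differences along a tree of constant depth.

\begin{lemma}\label{lem:encode}
Fix $k,h,d\ge1$ and let $B=2^{hd}-1$. Suppose we are given an integer $r\ge2$ and $h$ walks with $r^d$ terms each, whose point sets are $P_1,\dots,P_h$. In time $\Oh(r^{d+1})$ one can construct a vector $z\in\mathbb{Z}^k$ and an instance of ($k$-SPNI) with budget $B$ such that
\[
Z_N=\max(P_1+\dots+P_h)+z.
\]
The graph is two-terminal series-parallel and has $\Oh(r^{d+1})$ arcs, unit costs and lengths in $\{0,1\}$.
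\end{lemma}

\begin{proof}
For $i=0,\dots,d$, divide the $g$-th walk into \emph{blocks} of $r^i$ consecutive terms, said to have height $i$. The blocks of one walk form a complete $r$-ary tree, whose root is the whole walk. A block of height $i<d$ in the $g$-th walk gets the \emph{rank} $j=ih+g-1$. Thus the ranks $0,\dots,hd-1$ correspond one-to-one to the pairs $(i,g)$.

Let $b(v)$ be the componentwise minimum of the points in a block $v$, and put $W_j=(2B)^j\,r^{\lfloor j/h\rfloor+1}$. For a block $v$ of rank $j$ with parent $\hat v$, define
\[
\rho(v)=b(v)-b(\hat v)+W_j\one.
\]
The parent consists of $r^{\lfloor j/h\rfloor+1}\le W_j$ consecutive terms of a walk. Hence
\begin{equation}\label{eq:reward}
W_j\one\le\rho(v)\le2W_j\one,\qquad\text{and}\qquad W_j\ge2BW_{j-1}\ \text{ for } j\ge1.
\end{equation}

Let $R_v$ be a series composition of $2W_j$ bundles of $B+1$ arcs each. For player $i$, the arcs in the first $\rho^i(v)$ bundles have length $1$ and the others have length $0$. Under every feasible strategy, the distance vector of $R_v$ is $\rho(v)$. We define graphs $G_v$ from the bottom up. Take the series composition of $R_v$ and the graphs $G_u$ of all children $u$ of $v$. Then add, in parallel to it, $2^j$ arcs of length $\zero$, which we call the \emph{lock} of $v$. Finally, $G$ is the series composition of the graphs $G_v$ over all children $v$ of the $h$ roots. There are $hr^{d-i}$ blocks of height $i$ and each contributes $\Oh(r^{i+1})$ arcs. This gives the bounds on size and time.

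Let $\gamma$ be feasible. Call a non-root block \emph{active} if $\gamma$ contains its entire lock and the entire locks of all its non-root ancestors. The distance vector of $G_v$ is $\zero$ if an arc of its lock remains. Otherwise it is $\rho(v)$ plus the distance vectors of the children. Therefore
\begin{equation}\label{eq:active}
f_G(\gamma)=\sum_{v\text{ active}}\rho(v)\qquad\text{and}\qquad\sum_j\nu_j2^j\le B,
\end{equation}
where $\nu_j$ is the number of active blocks of rank $j$.

Call $\gamma$ \emph{regular} if $\nu_j=1$ for all $j$. The active blocks of each tree then form a path from a child of the root to a leaf. The first sum in \eqref{eq:active} telescopes to $p_1+\dots+p_h+z$, where $p_g\in P_g$ is the point at the $g$-th of these leaves and
\[
z=\sum_jW_j\one-\sum_{v\text{ root}}b(v).
\]
Conversely, deleting the locks along any $h$ such paths, one per tree, costs exactly $B$. So the regular strategies attain exactly the points of $P_1+\dots+P_h+z$.

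Now suppose that $\gamma$ is not regular, and let $j$ be the largest rank with $\nu_j\ne1$. The higher ranks leave a budget of $2^{j+1}-1$, so $\nu_j=0$. In each tree, the active blocks of rank greater than $j$ form a possibly empty path starting at a child of the root. Extend these paths to leaves, and let $\gamma'$ be the corresponding regular strategy. If $j\ge1$, then $\gamma$ has at most $B$ active blocks of rank less than $j$. By \eqref{eq:reward}, they contribute at most $2BW_{j-1}\one\le W_j\one$ in total. If $j=0$, there are no such blocks. The active block of rank $j$ under $\gamma'$ contributes at least $W_j\one$. Thus $f_G(\gamma')\ge f_G(\gamma)$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\alpha\ge1$. Suppose that, for every fixed budget, the set $Z_N$ of (2-SPNI) can be computed in time $\Oh(m^\alpha)$ on two-terminal series-parallel graphs with unit costs and lengths in $\{0,1\}$. Then monotone convolutions of size $(N,N)$ can be computed in time $\Oh(N^{\alpha+\varepsilon})$ for every $\varepsilon>0$. The reduction is deterministic.
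\end{theorem}

\begin{proof}
Given $\xi$, form a walk that starts at $(0,\xi_0)$ and, for each $i<N$, moves in unit steps down from $(i,\xi_i)$ to $(i,\xi_{i+1})$ and then right to $(i+1,\xi_{i+1})$. It has at most $2N+1$ terms. It contains all points $(i,\xi_i)$, and each of its points is at most one of these in the componentwise order. Form a walk from $\eta$ in the same way.

Choose an integer $d\ge\alpha/\varepsilon$ and let $r=\lceil(2N+1)^{1/d}\rceil$. Pad both walks to $r^d$ terms by repeating their last points. Lemma~\ref{lem:encode} with $k=h=2$ gives an instance with $\Oh(N^{1+1/d})$ arcs and a constant budget. Solving it yields $\max(P_1+P_2)$ in time $\Oh(N^{\alpha+\varepsilon})$. As both sequences are nonincreasing,
\[
\zeta_q=\max\{\xi_i+\eta_j\mid i+j\ge q\}=\max\{y^2\mid y\in\max(P_1+P_2),\ y^1\ge q\}.
\]
All these values are read off in one sweep.
\end{proof}

The same construction bounds the size of the output from below.

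\begin{theorem}\label{thm:size}
For every $k\ge2$ and $\varepsilon>0$ there are a constant budget and arbitrarily large instances of ($k$-SPNI) on two-terminal series-parallel graphs, with unit costs and lengths in $\{0,1\}$, that have $\Omega(m^{k-1-\varepsilon})$ non-dominated points.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:encode} with $h=k-1$, where the $g$-th walk consists of the points $i\,e_g+(r^d-1-i)\,e_k$ for $i=0,\dots,r^d-1$. The $r^{d(k-1)}$ sums are distinct and have the same sum of components, so all of them are maximal. Since $m=\Oh(r^{d+1})$, we get $|Z_N|=\Omega(m^{(k-1)d/(d+1)})$. It remains to choose $d$ large.
\end{proof}

\section{Solution method for two-terminal series-parallel graphs}\label{sec:method}

Throughout this section, $G$ is two-terminal series-parallel. A \emph{label} is a pair $(x,y)$ with a cost $x\in\{0,\dots,B\}$ and a vector $y\in\N^k\cup\{\infty\}$. It is \emph{infinite} if $y=\infty$ and \emph{finite} otherwise. We write $(x,y)\preceq(x',y')$ if $x'\le x$ and $y\le y'$, and maxima of labels refer to this order.

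For finite sets of labels, $X\preceq Y$ means that every $u\in X$ satisfies $u\preceq v$ for some $v\in Y$. We write $X\equiv Y$ if $X\preceq Y$ and $Y\preceq X$, which is the same as $\max X=\max Y$. A set $X$ is \emph{reduced} if $X=\max X$. It is \emph{$D$-bounded} if all its finite labels satisfy $y\le D\one$.

\begin{definition}
For labels $u=(x,y)$ and $v=(x',y')$ and for $D\in\N$, let
\begin{gather*}
u\oplus v=(x+x',\,y+y'),\qquad u\odot v=(x+x',\,\min\{y,y'\}),\\
\tau_D(u)=(x,\,\min\{y,D\one\}).
\end{gather*}
For sets, $\oplus$ and $\odot$ are applied to all pairs, and results of cost greater than $B$ are dropped. The truncation $\tau_D$ is applied to each element.
\end{definition}

These operations and unions are monotone with respect to $\preceq$. Hence they respect $\equiv$, and we may filter after every operation.

For $H$ in $T_G$, let $\cS(H)$ be the set of labels $(c(\gamma),f_H(\gamma))$ of the feasible strategies in $H$, and let $\cL(H)=\max\cS(H)$. We compute $\cL(G)$. The non-dominated points for any budget $x\le B$ are then obtained by filtering the vectors of the labels with cost at most $x$. Strategies in the two parts of a composition are chosen independently, so
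\begin{equation}\label{eq:rec}
\cS(H)=
\begin{cases}
\cS(H_1)\oplus\cS(H_2)&\text{for a series composition,}\\
\cS(H_1)\odot\cS(H_2)&\text{for a parallel composition.}
\end{cases}
\end{equation}
These are the recurrences of \cite{busam2020}, with the cost written into the label. Define the \emph{weight} $w(H)$ as $L$ times the number of bundles in $H$. Then $\cS(H)$ is $w(H)$-bounded and $w(G)\le2nL$.

Consider a path in $T_G$ from a leaf $H_0$ up to a graph $H$. Along it, graphs $H_1,\dots,H_q$ are attached one after another. We call the attachment of $H_i$ \emph{stage} $i$ and denote its operation by $\circ_i\in\{\oplus,\odot\}$. Put $Y_i=\cL(H_i)$ and
\[
K_i=
\begin{cases}
Y_i&\text{for a series stage,}\\
\{(x,\zero)\mid(x,\infty)\in Y_i\}&\text{for a parallel stage.}
\end{cases}
\]
At a parallel stage, $K_i$ records the cost of disconnecting $H_i$, and it is empty if this cost exceeds $B$. For an interval $I=\{i,\dots,j\}$ of stages, let $w(I)=w(H_i)+\dots+w(H_j)$ and
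\[
\Phi_I(X)=(\cdots(X\circ_iY_i)\cdots)\circ_jY_j,\qquad K_I=K_i\oplus\dots\oplus K_j.
\]
For the empty interval, $\Phi_\emptyset(X)=X$ and $K_\emptyset=\{(0,\zero)\}$. The set $K_I$ is $w(I)$-bounded. If $X$ is $R$-bounded, then $\Phi_I(X)$ is $(R+w(I))$-bounded.

The algorithm rests on the following alternative. If the interdictor disconnects every graph attached in parallel during $I$, then all stages of $I$ together act as a single series composition. If one of these graphs stays connected, it offers every player a bypass of length at most $w(I)$, and larger distances in $X$ do not matter.

\begin{lemma}\label{lem:split}
For every interval $I$ and every finite set $X$ of labels,
\[
\Phi_I(X)\equiv(X\oplus K_I)\cup\Phi_I\bigl(\tau_{w(I)}(X)\bigr).
\]
\end{lemma}

\begin{proof}
Let $D=w(I)$. The elements of $\Phi_I(X)$ arise from the choices of $u=(x,y)\in X$ and $v_i=(x_i,y_i)\in Y_i$, $i\in I$, with total cost at most $B$. Denote the resulting label by $\Phi_I(u,v)$.

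Suppose first that $y_i=\infty$ at every parallel stage. Each parallel stage then adds $x_i$ to the cost and leaves the vector unchanged. The choices of this kind therefore produce exactly the set $X\oplus K_I$.

Otherwise, let $j$ be the first parallel stage with $y_j\ne\infty$, so that $y_j\le D\one$. Let $z\in\N^k\cup\{\infty\}$ be the sum of the vectors $y_i$ over the series stages of $I$ before $j$. The vector after stage $j$ is $\min\{y+z,y_j\}$. In a component in which $y$ exceeds $D$, both $y+z$ and $D\one+z$ are at least $y_j$. Hence
\[
\min\{y+z,\,y_j\}=\min\bigl\{\min\{y,D\one\}+z,\,y_j\bigr\}.
\]
Truncation does not change costs, so $\Phi_I(u,v)=\Phi_I(\tau_D(u),v)$.

Thus the left-hand side is contained in the right-hand side. Conversely, $X\oplus K_I\subseteq\Phi_I(X)$ by the first case, and $\Phi_I(\tau_D(X))\preceq\Phi_I(X)$ because $\tau_D(X)\preceq X$.
\end{proof}

Algorithm~\ref{alg:main} applies this lemma recursively along the heavy paths of $T_G$. Heavy paths are due to \cite{sleator1983}. They are combined with divide and conquer and convolution for the tree sparsity problem in \cite{backurs2017} and \cite{cygan2019}, and we borrow this outer scheme. The recursion in \textsc{Chain} resembles on-line multiplication, cf.\ \cite{fischer1974}, and the folklore method for counting lattice paths along a boundary. Lemma~\ref{lem:split} is what makes such a recursion possible when $\oplus$ and $\odot$ alternate.

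\begin{algorithm}[htbp]
\caption{Computing $\cL(G)$ by the call \textsc{Labels}$(G)$}\label{alg:main}
\begin{algorithmic}[1]
\Function{Labels}{$H$}
\State descend from $H$ to a leaf $H_0$, always entering a heaviest child
\State let $H_1,\dots,H_q$ be the graphs attached along this path, bottom up
\State compute $Y_0=\cL(H_0)$ directly
\For{$i=1,\dots,q$}
\State $Y_i\gets\textsc{Labels}(H_i)$
\EndFor
\State \Return the first output of $\textsc{Chain}(\{1,\dots,q\},Y_0)$
\EndFunction
\Statex
\Function{Chain}{$I,X$}
\If{$I=\emptyset$}
\State \Return $(X,\{(0,\zero)\})$
\EndIf
\State choose the first $j\in I$ with $w(\{i\in I\mid i\le j\})\ge w(I)/2$
\State $I^-\gets\{i\in I\mid i<j\}$ and $I^+\gets\{i\in I\mid i>j\}$
\State $(X_1,K^-)\gets\textsc{Chain}(I^-,\max\tau_{w(I)}(X))$
\State $(X_2,K^+)\gets\textsc{Chain}(I^+,\max(X_1\circ_jY_j))$
\State $K\gets\max(\max(K^-\oplus K_j)\oplus K^+)$
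\State \Return $(\max(\max(X\oplus K)\cup X_2),\,K)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:main} computes $\cL(G)$.
\end{theorem}

\begin{proof}
We show by induction on $|I|$ that $\textsc{Chain}(I,X)$ returns the pair $(\max\Phi_I(X),\max K_I)$ for every reduced $X$. This is clear for $I=\emptyset$. Otherwise, the induction hypothesis gives $K\equiv K_{I^-}\oplus K_j\oplus K_{I^+}=K_I$ and
\[
X_2\equiv\Phi_{I^+}\bigl(\Phi_{I^-}(\tau_{w(I)}(X))\circ_jY_j\bigr)=\Phi_I(\tau_{w(I)}(X)).
\]
The claim follows from Lemma~\ref{lem:split}. By induction on $T_G$ and \eqref{eq:rec}, $\textsc{Labels}(H)$ then returns $\max\Phi_{\{1,\dots,q\}}(\cL(H_0))=\cL(H)$.
\end{proof}

We turn to the running time. By an \emph{operation} we mean a truncation, a union, or an application of $\oplus$ or $\odot$, followed by filtering. All operands in the algorithm are reduced. An operation has \emph{range} $D$ if its operands are $D$-bounded.

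\begin{lemma}\label{lem:ranges}
The operations of Algorithm~\ref{alg:main} can be assigned ranges between $1$ and $6nL$ whose sum is $\Oh(nL\log^2n)$.
\end{lemma}

\begin{proof}
Consider a call $\textsc{Chain}(I,X)$ with $I\ne\emptyset$ and $R$-bounded $X$. The inputs and outputs of its two recursive calls are $2w(I)$-bounded, whatever the value of $R$. The call itself performs six operations, to which we assign the range $R+2w(I)$.

For the call made by $\textsc{Labels}(H)$ we take $R=w(H_0)$, so the range is at most $2w(H)$. For a call made by a parent call with interval $I'$ we take $R=2w(I')$. The choice of $j$ ensures $w(I)\le w(I')/2$, so the range is at most $3w(I')$. In particular, all ranges are at most $3w(G)\le6nL$.

Each call has at most two children. Hence the ranges belonging to the path of $H$ sum to $\Oh(w(H)+\sum_Iw(I))$, where $I$ runs over the intervals of its recursion. Intervals at the same depth are disjoint. The depth is $\Oh(\log n)$, since weights halve and a nonempty interval has weight at least $L$. So the path of $H$ contributes $\Oh(w(H)\log n)$.

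Finally, $w(H_i)\le w(H)/2$ for $i\ge1$, because $H_i$ is not heavier than its sibling. The recursion of \textsc{Labels} thus has depth $\Oh(\log n)$, and graphs at the same depth have no bundle in common. The total is $\Oh(w(G)\log^2n)$.
\end{proof}

Next we show that everything except $\oplus$ on finite labels can be done in time nearly linear in
\[
\sigma(D):=\min\{B,D\}\cdot D^{k-1}.
\]

\begin{lemma}\label{lem:easy}
Let $D\ge1$, and let $X,Y$ be reduced and $D$-bounded.
\begin{itemize}
\item[(a)] The sets $X$ and $Y$ have $\Oh(\sigma(D))$ elements. Truncations, unions and $\max(X\odot Y)$ can be computed in time $\Ot(\sigma(D))$.
\item[(b)] For a bundle $H$ with $m_H$ arcs, $\cL(H)$ can be computed in time $\Ot(m_H+\sigma(L))$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A reduced set has at most one infinite label. Its finite labels are determined by $y$, and also by $(x,y^1,\dots,y^{k-1})$. This bounds the size and settles truncations and unions. For $\odot$, we enumerate the $\Oh(\sigma(D))$ pairs that contain an infinite label. We may then assume that all labels are finite.

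For $z\in\{0,\dots,D\}^{k-1}$ and $b\in\{0,\dots,D\}$, let $g_X(z,b)$ be the least cost of a label $(x,y)\in X$ with $y\ge(z,b)$, or $\infty$ if there is none. The function $g_X(z,\cdot)$ is nondecreasing with values in $\{0,\dots,B,\infty\}$. So it has $\Oh(\min\{B,D\})$ constant pieces, and we store it as the list of these pieces. It is the pointwise minimum of the functions $g_X(z+e_i,\cdot)$ with $z^i<D$ and of the corresponding function for the labels whose first $k-1$ components equal $z$. After sorting $X$, we obtain all these lists by merging, in decreasing lexicographic order of $z$. This takes time $\Ot(\sigma(D))$. We do the same for $Y$.

For each $z$, a further merge gives $g_X(z,\cdot)+g_Y(z,\cdot)$. For each constant piece with value $x\le B$ and right end $b$, we output $(x,(z,b))$. If $u\in X$ and $v\in Y$ attain the two minima at $(z,b)$, then $(x,(z,b))\preceq u\odot v$. Conversely, if $(x',(z,b'))\in X\odot Y$, then $g_X(z,b')+g_Y(z,b')\le x'$. So this label is $\preceq$ the output for the piece that contains $b'$. Filtering the $\Oh(\sigma(D))$ outputs gives $\max(X\odot Y)$.

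(b) We may assume that every strategy deletes all arcs of cost zero, and we discard these arcs. If no arc remains, then $\cL(H)=\{(0,\infty)\}$. Otherwise, let $C$ be the total cost of the bundle. Let $U_i$ consist of the $B+1$ smallest distinct values of $l^i$ on the bundle, or of all values if there are fewer. The grid $U=U_1\times\dots\times U_k$ has at most $(\min\{B,L\}+1)^k=\Oh(\sigma(L))$ points.

For $y\in U$, let $\gamma_y$ consist of the arcs $a$ with $l^i(a)<y^i$ for some $i$. Then $f_H(\gamma_y)\ge y$. Conversely, let $\gamma$ be feasible with a finite value $y=f_H(\gamma)$. Then $y\in U$, since otherwise $\gamma$ would contain more than $B$ arcs of positive cost. Moreover, $\gamma\supseteq\gamma_y$. So $\cL(H)$ is obtained by filtering those of the pairs $(C,\infty)$ and $(c(\gamma_y),y)$, $y\in U$, that have cost at most $B$.

We have $c(\gamma_y)=C-\sum_{a:\,l(a)\ge y}c(a)$. To find all these sums, round each $l(a)$ down to the grid, add $c(a)$ to that grid point, and take suffix sums along each of the $k$ axes.
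\end{proof}

It follows that the whole problem reduces to its series step.

\begin{theorem}\label{thm:meta}
Let $T$ be a function such that $T(D)\ge\sigma(D)$ and $T(D)/D$ is nondecreasing. Suppose that $\max(X\oplus Y)$ can be computed in time $\Ot(T(D))$ for reduced $D$-bounded sets $X,Y$ of finite labels. Then Algorithm~\ref{alg:main} runs in time $\Ot(m+T(6nL))$.
\end{theorem}

\begin{proof}
The pairs with an infinite label in an application of $\oplus$ are enumerated directly. By Lemma~\ref{lem:easy}(a), every operation of range $D\le6nL$ therefore takes time $\Ot(T(D))$, and $T(D)\le D\cdot T(6nL)/(6nL)$. By Lemma~\ref{lem:ranges}, all operations together take time $\Ot(T(6nL))$. This also covers the scans of the intervals that find $j$. By Lemma~\ref{lem:easy}(b), the leaves take time $\Ot(m+n\sigma(L))$, and $n\sigma(L)\le nT(L)\le T(6nL)$.
\end{proof}

We can now prove our main result.

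\begin{theorem}\label{thm:main}
On two-terminal series-parallel graphs, $\cL(G)$ and hence $Z_N$ can be computed within the following bounds. The randomized algorithms are correct with high probability.
\begin{itemize}
\item[(a)] For two players, in time $\Ot(m+(BnL)^\alpha)$ whenever $\alpha\ge1$ and monotone convolutions of size $(N,N)$ take time $\Ot(N^\alpha)$. In particular, the time is
\[
\Ot\bigl(m+(BnL)^{3/2}\bigr)
\]
with randomization, and $\Ot(m+(BnL)^{3/2+\varepsilon})$ deterministically for every $\varepsilon>0$.
\item[(b)] For two players, in randomized time $\Ot(m+B^{1/2}(nL)^{5/2})$.
\item[(c)] For one player, in randomized time $\Ot(m+nL\sqrt B)$.
\item[(d)] For any fixed number $k$ of players, in deterministic time
\[
\Ot\bigl(m+\min\{B(nL)^k,(nL)^{2k}\}\bigr).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $X,Y$ be reduced $D$-bounded sets of finite labels. In each case we compute $\max(X\oplus Y)$ in time $\Ot(T(D))$, where $T(D)\ge\sigma(D)$ and $T(D)/D$ is nondecreasing, and apply Theorem~\ref{thm:meta}. The Minkowski sum $X+Y$ lies in the box $E=\{0,\dots,2B\}\times\{0,\dots,2D\}^k$, to which we extend $\preceq$. A label can only be dominated by pairs of no greater cost, so $\max(X\oplus Y)\subseteq\max(X+Y)$.

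(a) We use the following variant of Kronecker substitution:
\[
\psi(x,y)=\bigl(y^1+(2D+1)x,\ y^2-(2D+1)x\bigr).
\]
Let $u=(x,y)$ and $\bar u=(\bar x,\bar y)$ in $E$ satisfy $\psi(u)\le\psi(\bar u)$. The first component forces $x\le\bar x$ and the second forces $x\ge\bar x$. Thus $x=\bar x$ and $y\le\bar y$. This shows that
\begin{equation}\label{eq:reflect}
\psi(u)\le\psi(\bar u)\ \Longrightarrow\ u\preceq\bar u\qquad\text{for all } u,\bar u\in E.
\end{equation}
In particular, $\psi$ is injective on $E$, and it is inverted by division with remainder. As $\psi$ is linear, \eqref{eq:reflect} implies that it maps $\max(X+Y)$ into $\max(\psi(X)+\psi(Y))$.

After a translation, $\psi(X)$ and $\psi(Y)$ lie in $\{0,\dots,N\}^2$ with $N=\Oh(BD)$. We compute $\max(\psi(X)+\psi(Y))$ by Lemma~\ref{lem:pareto}, enlarging the first side of the box to $2N+1$ to get a convolution of size $(2N+1,2N+1)$. We then invert $\psi$ on the $\Oh(N)$ resulting points, drop the pairs of cost greater than $B$, and filter. This gives $T(D)=(BD)^\alpha$. The explicit bounds follow from Theorem~\ref{thm:conv}.

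(b) Proceed as in (a) with
\[
\psi(x,y)=\bigl(y^2+(2D+1)y^1,\ -x-(2B+1)y^1\bigr).
\]
Here $\psi(u)\le\psi(\bar u)$ forces $y^1=\bar y^1$, and then $y^2\le\bar y^2$ and $\bar x\le x$. So \eqref{eq:reflect} holds again. The convolution has size $(\Oh(D^2),\Oh(BD))$, and Theorem~\ref{thm:conv} gives $T(D)=B^{1/2}D^{5/2}$.

(c) Use $\psi(x,y)=(y,-x)$. The convolution has size $(D,2B+1)$, so $T(D)=D\sqrt B$.

(d) Represent $X$ and $Y$ by polynomials in $k+1$ variables, with one monomial per label. The support of their product is $X+Y$. Fast polynomial multiplication computes it deterministically in time $\Ot(|E|)$. Dropping costs greater than $B$ and filtering gives $T(D)=BD^k$. Alternatively, enumerating all pairs gives $T(D)=D^{2k}$.
\end{proof}

Part (b) improves on the explicit bounds of (a) when $B$ exceeds $nL$. Together with Section~\ref{sec:complexity}, part (a) yields the announced equivalence.

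\begin{corollary}\label{cor:equiv}
The following two numbers are equal, both for deterministic and for randomized algorithms:
\begin{itemize}
\item the infimum of all $\alpha\ge1$ such that the set $Z_N$ of (2-SPNI) on two-terminal series-parallel graphs can be computed in time $\Ot(m+(BnL)^\alpha)$;
\item the infimum of all $\alpha\ge1$ such that monotone convolutions of size $(N,N)$ can be computed in time $\Oh(N^\alpha)$.
\end{itemize}
\end{corollary}

\begin{proof}
The first number is at most the second by Theorem~\ref{thm:main}(a). For fixed $B$ and $L=1$, a bound $\Ot(m+(BnL)^\alpha)$ is $\Oh(m^{\alpha+\varepsilon})$ for every $\varepsilon>0$, since $n\le m+1$. The reverse inequality thus follows from Theorem~\ref{thm:hard}.
\end{proof}

Finally, we recover strategies. We let every strategy delete all arcs of cost zero and describe it by its arcs of positive cost.

\begin{theorem}\label{thm:strategies}
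Within each bound of Theorem~\ref{thm:main}, a randomized algorithm builds, with high probability, a data structure that lists a strategy attaining any given label of $\cL(G)$ in time $\Ot(B)$. In particular, for two players, one efficient strategy for every non-dominated point can be listed in total time $\Ot(m+(BnL)^{3/2})$.
\end{theorem}

\begin{proof}
We let every label produced by an operation point to the one or two operand labels from which it arises. This is immediate for truncations, unions and pairs with an infinite label. For $\odot$, we keep a minimizing label with every constant piece in the proof of Lemma~\ref{lem:easy}(a). At a parallel stage, $(x,\zero)\in K_i$ points to $(x,\infty)\in Y_i$.

For $\oplus$ on finite labels, we use the sampling technique of \cite{seidel1995}; see also \cite{bringmann2022} for its use with monotone convolution. Call $u\in X$ a witness of $z\in\max(X\oplus Y)$ if $z-u\in Y$. For $X'\subseteq X$, we have $z\in\max(X'\oplus Y)$ exactly if $X'$ contains a witness of $z$. Number the elements of $X$ in binary, starting from one, and sample each element independently with probability $p$. For each bit position, compute $\max(X'\oplus Y)$ for the set $X'$ of sampled elements that have a one in this position. If exactly one witness of $z$ is sampled, the answers spell out its number. Each candidate is verified by a lookup in $Y$.

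If $z$ has $\nu$ witnesses and $1/2<p\nu\le1$, then exactly one is sampled with probability $p\nu(1-p)^{\nu-1}\ge1/(2e)$. We try each $p=2^{-i}$ with $0\le i\le\lceil\log_2|X|\rceil$ a total of $\Oh(\log(mBL))$ times. With high probability this finds witnesses for all labels of all operations, at a polylogarithmic overhead.

Let $u$ be a label in the first output of $\textsc{Chain}(I,X)$. Its pointers lead to labels $u_0\in X$ and $v_i\in Y_i$, $i\in I$, whose costs add up to that of $u$ and which satisfy $u\preceq\Phi_I(u_0,v)$. If $u$ comes from $X\oplus K$, this is the first case in the proof of Lemma~\ref{lem:split}. If $u$ comes from $X_2$, it follows by induction from monotonicity and $\tau_{w(I)}(u_0)\preceq u_0$. Hence a label $u\in\cL(G)$ leads to one label per bundle. Each of these is attained by a strategy $\gamma_y$ or by the whole bundle, as in Lemma~\ref{lem:easy}(b). The union of these strategies has a label $u'\succeq u$, and $u'=u$ because $u$ is maximal.

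To list this strategy quickly, we store a record with each label when it is created. Labels of cost zero have the empty record, and any other label of a bundle is its own record. A label with exactly one predecessor of positive cost shares the record of that predecessor. A label with two such predecessors gets a new record that points to both of theirs. A record of cost $x$ thus unfolds into a full binary tree with at most $x$ leaves. If the arcs of each bundle are presorted by each length function, the at most $x$ arcs of positive cost are listed in time $\Ot(x)$. For two players, $|Z_N|\le nL+1$, so listing all strategies takes time $\Ot(BnL)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that (2-SPNI) on two-terminal series-parallel graphs can be solved in randomized time $\Ot(m+(BnL)^{3/2})$, and that the best exponent in such a bound is the exponent of bounded monotone convolution. A smaller exponent for either problem would give the same exponent for the other.

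Several questions remain. Our reduction keeps $B$ and $L$ constant, so a better dependence on these two parameters may be possible. For $k\ge3$ players and constant $B$ and $L$, Theorems~\ref{thm:size} and~\ref{thm:main} place the best exponent that is valid for all constant budgets between $k-1$ and $k$. It is also open whether Lemma~\ref{lem:split} has a useful counterpart for decompositions with more than two terminals.

\end{document}
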